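# Fast Rates and Sharp Regret Bounds with the Decision-Estimation Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Golowich and Han (2023) bound the minimax regret of interactive decision making from both sides by the constrained Decision-Estimation Coefficient (DEC). Both bounds carry an additive error of order about $\sqrt T$, so they cannot detect faster rates. We strengthen both bounds without changing the complexity measure.

- We give an anytime algorithm with expected regret at most $120\sum_{t\le T}\mathsf{dec}_{40\sqrt{\mathrm{Est}(t)/t}}$, where $\mathrm{Est}$ is the online estimation error. There is no additive term, logarithmic factor or regularity condition on the DEC. The bound holds whenever the model class or the decision space is finite, and more generally under compactness.
- We reduce the additive error in the lower bound to $O(\sigma\sqrt T+1)$, where $\sigma^2$ is at most the largest reward variance.
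- We show that this additive error is necessary, and that the upper bound is the best possible in terms of the DEC and $\log|\mathcal M|$.

## 1 Introduction

Many bandit and reinforcement learning problems admit regret far below $\sqrt T$. A gap between the best and second-best decisions often gives logarithmic regret, and noiseless rewards can give bounded regret. A general complexity measure should detect these phenomena.

The constrained DEC of Foster, Golowich and Han (2023), cited below as FGH, controls minimax regret up to the cost of estimating the model. Their theorem, however, is informative only at rates of $\sqrt T$ and above. This paper extends it to faster rates and determines the sharp form of its upper bound.

### 1.1 Interactive Decision Making

We use the framework of Foster et al. (2021). A *model* $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$ of a reward $r\in[0,1]$ and an observation $o$. In round $t$ the learner chooses $\pi^t$ and sees a draw from $M^\star(\pi^t)$. The unknown model $M^\star$ belongs to a known class $\mathcal M$.

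Let $f^M(\pi)$ be the mean reward, $\pi_M$ an optimal decision, and $g^M(\pi)=f^M(\pi_M)-f^M(\pi)$. For $p\in\Delta(\Pi)$, write $f^M(p)$ and $g^M(p)$ for averages over $\pi\sim p$. The regret and minimax regret are

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E\big[g^{M^\star}(\pi^t)\mid\text{history before }t\big],\qquad \mathrm{Reg}^\star(T)=\inf_{\text{algorithms}}\ \sup_{M^\star\in\mathcal M}\mathbb E[\mathrm{Reg}(T)].$$

### 1.2 Background: Decision-Estimation Coefficient

Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $D_p^2(M,M')=\mathbb E_{\pi\sim p}D^2_{\mathsf H}(M(\pi),M'(\pi))$. Let $\mathrm{co}(\mathcal M)$ be the set of finite mixtures of models in $\mathcal M$. The constrained regret DEC of FGH is

$$\mathsf{dec}_\varepsilon=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\ \inf_{p\in\Delta(\Pi)}\ \sup\big\{g^M(p):\ M\in\mathcal M\cup\{\bar M\},\ D_p(M,\bar M)\le\varepsilon\big\}.$$

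Suppose an online estimator has cumulative squared Hellinger error at most $\mathrm{Est}_{\mathsf H}(T,\delta)$ with probability $1-\delta$. Theorem 3.2 of FGH gives an algorithm for which, with probability $1-\delta$,

$$\mathrm{Reg}(T)\le O(T\log T)\cdot\mathsf{dec}_{\bar\varepsilon}+O(T\bar\varepsilon),\qquad \bar\varepsilon\asymp\sqrt{\mathrm{Est}_{\mathsf H}(T,\delta^2)\log(1/\delta)/T}.\tag{1}$$

It assumes the regularity condition $\mathsf{dec}_\varepsilon\le C_{\rm reg}^2\,\mathsf{dec}_{\varepsilon/C_{\rm reg}}$. It also needs an estimator that can be confined to the convex hull of any given subclass.

Theorem 2.2 of FGH is the corresponding lower bound. After the removal of logarithmic factors by Glasgow and Rakhlin (2023) and Chen et al. (2024), it reads

$$\mathrm{Reg}^\star(T)\ge cT\,\mathsf{dec}_{c/\sqrt T}-C\sqrt T.\tag{2}$$

### 1.3 Overview of Results

**Theorem (informal).** *Let $\mathcal M$ be finite, let $L=\max\{1,\log|\mathcal M|\}$, and let rewards have variance at most $\sigma^2$. For every $T$,*

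$$\frac{T}{12}\,\mathsf{dec}_{1/(10\sqrt T)}-\frac{\sigma\sqrt T+1}{2}\ \le\ \mathrm{Reg}^\star(T)\ \le\ 120\sum_{t=1}^T\mathsf{dec}_{40\sqrt{L/t}}.$$

For classes with $\mathsf{dec}_\varepsilon\le\min\{1,\varepsilon^a\}$, the upper bounds compare as follows. Constants depend on $a$.

| Exponent | Bound (1), omitting powers of $\log T$ | This paper |
|---|---|---|
| $0<a\le1$ | $T^{1-a/2}L^{a/2}$ | $T^{1-a/2}L^{a/2}$ |
| $1<a<2$ | $\sqrt{TL}$ | $T^{1-a/2}L^{a/2}$ |
| $a=2$ | $\sqrt{TL}$ | $L\log T$ |
| $a>2$ | $\sqrt{TL}$ | $L$ |

Every entry of the last column is attained, up to a constant, when $C\log^2(2T)\le L\le T^{1/5}$.

We do not remove the factor $L$ between the two radii. Theorem 4.1 shows that no bound depending only on the DEC and $\log|\mathcal M|$ can do so. Our results concern expected regret, and we do not treat PAC learning.

### 1.4 Preliminaries

We assume that optimal decisions exist and that the algorithm's choices can be made measurably. The letters $c,C$ denote positive universal constants. We use these standard facts.

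- $D_p$ is a pseudometric bounded by $\sqrt2$, and $D_p^2$ is convex in each model.
- $|f^M(\pi)-f^{M'}(\pi)|\le D_{\mathsf{TV}}(M(\pi),M'(\pi))\le D_{\mathsf H}(M(\pi),M'(\pi))$.
- $D_{\mathsf H}^2\le D_{\mathsf{KL}}$, and $D_{\mathsf H}^2(P,Q)\ge Q(A)$ whenever $P(A)=0$.
- $\mathsf{dec}_\varepsilon$ is nondecreasing in $\varepsilon$, and $\mathrm{Reg}^\star(T)$ is nondecreasing in $T$.

### 1.5 Organization

Sections 2 and 3 prove the lower and upper bounds. Section 4 shows that they are sharp and treats classes with a gap; its proofs are in Appendix A. Section 5 compares with earlier results, and Section 6 gives examples.

## 2 Lower Bounds

### 2.1 Main Result

Let $\sigma\ge0$ be the least number such that

$$\mathrm{Var}^{M,\pi}(r)\le\sigma^2+g^M(\pi)\qquad\text{for all }M\in\mathcal M,\ \pi\in\Pi.$$

Always $\sigma\le1/2$. We have $\sigma=0$ if rewards are deterministic, however noisy the observations are. We also have $\sigma=0$ if every model has optimal value $1$, since $\mathrm{Var}^{M,\pi}(r)\le1-f^M(\pi)$.

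**Theorem 2.1 (Main Lower Bound).** *For every class $\mathcal M$ and every $T$,*

$$T\cdot\mathsf{dec}_{1/(10\sqrt T)}\le12\,\mathrm{Reg}^\star(T)+5(\sigma\sqrt T+1).$$

**Proof techniques.** The proof interrupts an algorithm once it performs badly under the reference model. This device comes from FGH and the later proofs of (2). The new step is a comparison of mean rewards that uses only the variance under the model in $\mathcal M$. This matters because a mixture of noiseless models can be noisy.

### 2.2 Proof of Lower Bound (Theorem 2.1)

Fix $\bar M\in\mathrm{co}(\mathcal M)$ and an algorithm with expected regret at most $R$ on $\mathcal M$. Put $\bar g=g^{\bar M}$, $K=\sigma\sqrt T+1$ and $H=3R+K/2$.

**Choosing the distribution.** Follow the algorithm until the running sum of $\bar g(\pi^t)$ exceeds $H$, and play $\pi_{\bar M}$ afterwards. Let $\tau\le T$ be the number of rounds in which the algorithm is followed. Let $p$ be the average law of the $T$ decisions under $\bar M$. Then

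$$T\bar g(p)\le H+1.\tag{3}$$

It remains to bound $g^M(p)$ for $M\in\mathcal M$ with $D_p^2(M,\bar M)\le1/(100T)$.

**Comparing means.** Let $h(\pi)=D_{\mathsf H}(M(\pi),\bar M(\pi))$. If $a$ and $b$ are densities of $M(\pi)$ and $\bar M(\pi)$, then

$$f^{\bar M}(\pi)-f^M(\pi)=\int(r-f^M(\pi))\big[(\sqrt b-\sqrt a)^2+2\sqrt a(\sqrt b-\sqrt a)\big].$$

By Cauchy–Schwarz, pointwise in $\pi$,

$$|f^{\bar M}-f^M|\le h^2+2h\sqrt{\sigma^2+g^M}\le\tfrac12g^M+\kappa,\qquad \kappa:=2\sigma h+3h^2.$$

Let $\xi=f^M(\pi_M)-f^{\bar M}(\pi_{\bar M})$. Since $\xi+\bar g=g^M+f^M-f^{\bar M}$,

$$\tfrac12g^M-\kappa\le\xi+\bar g\le\tfrac32g^M+\kappa.\tag{4}$$

**Changing measure.** Let $A=\{\sum_{t\le T}h^2(\pi^t)\le1/16\}$. Markov's inequality gives $\mathbb P^{\bar M}(A)\ge0.84$.

Halt the experiment when a selected decision would take this sum above $1/16$, before its outcome is seen. The halted transcript determines $A$. With remaining budget $s$, the Hellinger affinity between the laws of the remaining transcript under $M$ and $\bar M$ is at least $1-s/2$. This follows by backward induction from

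$$(1-h^2/2)\big(1-(s-h^2)/2\big)\ge1-s/2\qquad(h^2\le s).$$

The halted laws therefore have Hellinger distance at most $1/4$. Hence $\mathbb P^M(A)\ge0.59$.

**Bounding the optimal value.** Under $M$, we have $\sum_{t\le\tau}g^M(\pi^t)\le2R$ with probability at least $1/2$. Some trajectory in $A$ thus satisfies this inequality. On it, $\sum_t\kappa(\pi^t)\le\sigma\sqrt T/2+3/16\le K/2$, so (4) gives

$$\tau\xi+\sum_{t\le\tau}\bar g(\pi^t)\le H.$$

If $\xi>0$, this forces $\tau=T$. In every case, therefore, $T\xi\le H$.

Finally, $T\,\mathbb E_p\kappa\le\sigma\sqrt T/5+3/100\le K/5$. By (3) and (4),

$$Tg^M(p)\le2(2H+1+K/5)\le12R+5K.$$

By (3), the same bound holds for $T\bar g(p)$. Taking the supremum over $\bar M$ and the infimum over algorithms completes the proof. ∎

## 3 Upper Bounds

### 3.1 Online Estimation

**Assumption 3.1 (Estimation oracle).** *For each $n$, an oracle maps the data before round $t\le n$ to a model $\widehat M^t$. For every $M^\star\in\mathcal M$ and every randomized adaptive choice of decisions,*

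$$\mathbb E\sum_{t=1}^nD^2_{\mathsf H}\big(M^\star(\pi^t),\widehat M^t(\pi^t)\big)\le\mathrm{Est}(n),$$

*where $\mathrm{Est}(n)\ge1$ is known and nondecreasing.*

For finite classes, the Bayes mixture with a uniform prior has expected cumulative KL error at most $\log|\mathcal M|$. We may then take $\mathrm{Est}(n)=\max\{1,\log|\mathcal M|\}$.

**Assumption 3.2 (Compactness).** *Either $\mathcal M$ is finite, or $\Pi$ is a compact metric space and all models in $\mathcal M$ and all oracle outputs are Hellinger-continuous in $\pi$.*

The second alternative covers every class on a finite decision space.

### 3.2 Algorithm and Upper Bound for Regret

We assume $\mathsf{dec}_{\sqrt2}>0$. Otherwise a fixed distribution has arbitrarily small regret for all models.

**Theorem 3.1 (Main Upper Bound).** *Suppose Assumption 3.1 holds, and let $\varepsilon(t)=40\sqrt{\mathrm{Est}(t)/t}$. Algorithm 1 satisfies the following for all $M^\star\in\mathcal M$ and all $T$.*

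**(A)** *Under Assumption 3.2,*
$$\mathbb E[\mathrm{Reg}(T)]\le120\sum_{t=1}^T\mathsf{dec}_{\varepsilon(t)}.$$

**(B)** *For arbitrary $\mathcal M$ and $\Pi$, if the oracle's outputs lie in $\mathrm{co}(\mathcal M)$,*
$$\mathbb E[\mathrm{Reg}(T)]\le120\sum_{t=1}^T\big(\mathsf{dec}_{\varepsilon(t)}+\varepsilon(t)\big).$$

**Parameters.** Let $\psi(\varepsilon)=\mathsf{dec}_\varepsilon$ in case (A), and $\psi(\varepsilon)=\mathsf{dec}_\varepsilon+\varepsilon$ in case (B). For $i\ge0$, set

$$e_i=\min_{0\le j\le i}2^{-j}\mathrm{Est}(2^j),\qquad\rho_i=4\sqrt{e_i},$$

$$\alpha_0=2\psi(7\rho_0),\qquad\alpha_{i+1}=\psi(7\rho_i)+4^{-(i+1)}\psi(7\rho_0).$$

The $\alpha_i$ are positive and nonincreasing. The *level-$i$ estimator* restarts the oracle every $2^j$ rounds, for the $j$ attaining $e_i$. Its expected average error over $2^i$ rounds is at most $e_i$.

Since $7\rho_0>\sqrt2$, there is a distribution $q_0$ with $g^M(q_0)\le\alpha_0$ for all $M\in\mathcal M$.

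The next indicator records whether $p$ could be suboptimal for a model that looks like $M$:

$$u_i(M,p)=\mathbb 1\big\{\exists M'\in\mathcal M:\ D_p(M,M')<2\rho_i,\ g^{M'}(p)>\alpha_{i+1}\big\}.$$

Given a distribution $q$ and an estimate $\widehat M$, define the payoff

$$\Phi_i(M,p;q,\widehat M)=f^M(q)-f^M(p)+48\alpha_i\,u_i(M,p)-\frac{\alpha_i}{e_i}D^2_{(p+q)/2}(M,\widehat M).$$

> **Algorithm 1: Estimation-to-Decisions with Backtracking**
>
> Keep a stack of distributions, initially holding $q_0$ at level $0$. Repeat the following *trial*, where $q$ is the top entry, $i$ is its level and $n=2^i$.
>
> 1. **Search.** Start a fresh level-$i$ estimator. For $t=1,\dots,n$:
>    - Obtain $\widehat M^t$ and choose a law $P^t$ on $\Delta(\Pi)$ with
>      $$\sup_{M\in\mathcal M}\mathbb E_{p\sim P^t}\Phi_i(M,p;q,\widehat M^t)\le\alpha_{i+1}.\tag{5}$$
>    - Draw $p^t\sim P^t$ and play $\pi^t\sim(p^t+q)/2$.
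>
>    Choose the *candidate* $p$ uniformly from $p^1,\dots,p^n$.
> 2. **Verify.** Start a fresh level-$i$ estimator and play $p$ for $n$ rounds. Let $\widetilde M$ be the average estimate. Accept $p$ if $g^M(p)\le\alpha_{i+1}$ for every $M\in\mathcal M$ with $D_p(M,\widetilde M)<\rho_i$.
> 3. **Update.** If $p$ is accepted, push it at level $i+1$. Otherwise pop $q$, unless $i=0$.

**Overview of algorithm.** Searching for a candidate and then verifying it follows FGH. Two ingredients differ.

First, FGH play the DEC solution for the current estimate. When that estimate is wrong, they bound the lost reward by its Hellinger error, and these errors sum to $\sqrt{T\cdot\mathrm{Est}}$. Condition (5) instead randomizes over DEC solutions for many reference models. A DEC solution for a mixture is nearly as good as $q$ on average over that mixture. The minimax theorem turns this into a guarantee for each model.

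Second, verification has constant error probability. Mistakes are repaired by backtracking, an idea from noisy binary search (Feige et al., 1994). This removes the logarithmic factors.

**Remark 3.1 (Hidden rewards).** The proof of (A) never uses that rewards are observed. It applies when each model carries an arbitrary value function $f^M:\Pi\to[0,1]$, continuous in the compact case, and mixtures average these functions. It thus covers stochastic partial monitoring, whose PAC version was studied by Foster, Foster, Golowich and Rakhlin (2023).

### 3.3 Proof of Upper Bound (Theorem 3.1)

We use the following case of the minimax theorem of Fan (1953). Let $X$ be a compact Hausdorff convex set and $Y$ a convex set. If $F$ is affine in each argument and lower semicontinuous in the first, then $\min_X\sup_YF=\sup_Y\min_XF$.

**Lemma 3.1 (Feasibility).** *Condition (5) can always be met.*

**Proof.** Write $\rho=\rho_i$ and $\lambda=48\alpha_i$, so that $\alpha_i/e_i=\lambda/(3\rho^2)$. Choose $a>\mathsf{dec}_{7\rho}$ with $a<\alpha_{i+1}$ in case (A), and with $a<\alpha_{i+1}-7\rho$ in case (B).

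For any $\bar M\in\mathrm{co}(\mathcal M)$, there is a $p$ with $g^M(p)\le a$ for all $M\in\mathcal M\cup\{\bar M\}$ satisfying $D_p(M,\bar M)\le7\rho$. For this $p$ and every $M\in\mathcal M$,

$$f^{\bar M}(q)-f^{\bar M}(p)\le a,\qquad u_i(M,p)\le\frac{D_p^2(M,\bar M)}{25\rho^2}.\tag{6}$$

The second inequality holds because $D_p(M,\bar M)\le5\rho$ implies $u_i(M,p)=0$, by the triangle inequality.

*Case (A).* Let $\mu$ be a finitely supported prior on $\mathcal M$, and take $\bar M=\mathbb E_\mu M$. Convexity and the triangle inequality give

$$\mathbb E_\mu D_p^2(M,\bar M)\le\mathbb E_{\mu\otimes\mu}D_p^2(M,M')\le4\,\mathbb E_\mu D_p^2(M,\widehat M)\le8\,\mathbb E_\mu D^2_{(p+q)/2}(M,\widehat M).$$

Since $\mathbb E_\mu f^M=f^{\bar M}$ and $8/25<1/3$, (6) yields $\mathbb E_\mu\Phi_i\le a$. Thus $F(P,\mu)=\mathbb E_{P\otimes\mu}\Phi_i$ satisfies $\sup_\mu\inf_PF\le a$. We now exchange the two optimizations.

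- If $\mathcal M$ is finite, apply Fan's theorem to $-F$, with $X=\Delta(\mathcal M)$ and $P$ finitely supported.
- Otherwise, $\Delta(\Pi)$ and $\Delta(\Delta(\Pi))$ are weakly compact. The set $\{p:u_i(M,p)=1\}$ is a union of open sets, and the other terms of $\Phi_i$ are continuous in $p$. Hence $F$ is lower semicontinuous in $P$, and Fan's theorem applies.

Either way, $\inf_P\sup_\mu F\le a<\alpha_{i+1}$.

*Case (B).* Take $\bar M=\widehat M$, and let $P$ be the point mass at $p$. Put $D=D_{(p+q)/2}(M,\widehat M)$. Then

$$f^M(q)-f^M(p)\le a+D_q(M,\widehat M)+D_p(M,\widehat M)\le a+2D.$$

Also $u_i(M,p)\le2D^2/(25\rho^2)$. As $1/3-2/25>1/4$ and $\lambda\ge7\rho$,

$$\Phi_i\le a+2D-\frac{\lambda D^2}{4\rho^2}\le a+\frac{4\rho^2}{\lambda}\le\alpha_{i+1}.\qquad∎$$

From now on, write $g=g^{M^\star}$ and let the algorithm run forever. Call a distribution *good at level $i$* if its suboptimality is at most $\alpha_i$, and *bad* otherwise. The candidate of a level-$i$ trial is judged at level $i+1$. The *weight* of a trial is $w=g(q)+2\alpha_i$. Given the past, the law of a trial depends only on $(i,q)$.

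**Lemma 3.2 (One trial).** *Conditionally on the past, the following hold.*

1. *$\mathbb E\,g(p)\le w$, and the trial has expected regret at most $2^{i+1}w$.*
2. *Given a bad candidate, the acceptance probability is at most $1/16$.*
3. *If $q$ is good, a good candidate is pushed with probability at least $7/8$.*

**Proof.** Apply (5) to $M^\star$, take expectations, and average over the search rounds. The average divergence term is the estimator's expected average error, which is at most $e_i$. Therefore

$$\mathbb E\,g(p)+48\alpha_i\,\mathbb P\big(u_i(M^\star,p)=1\big)\le g(q)+\alpha_{i+1}+\alpha_i\le w.\tag{7}$$

In expectation, the search costs $n(\mathbb Eg(p)+g(q))/2$ and the verification costs $n\,\mathbb Eg(p)$. This proves claim 1.

By convexity, $\mathbb E[D_p^2(M^\star,\widetilde M)\mid p]\le e_i=\rho_i^2/16$. So $D_p(M^\star,\widetilde M)<\rho_i$ with conditional probability at least $15/16$. On this event a bad candidate is rejected, which proves claim 2.

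On the same event, $u_i(M^\star,p)=0$ implies that $p$ is good and accepted. If $q$ is good, then $w\le3\alpha_i$, and (7) gives $\mathbb P(u_i(M^\star,p)=1)\le1/16$. This proves claim 3. ∎

**Lemma 3.3 (Number of trials).**

1. *At each level, the expected number of trials with a good top entry is at most $2$.*
2. *Given the history when an entry is pushed, the expected number of trials with that entry on top is at most $4/3$.*

**Proof.** Let $x_k$ be the supremum, over levels $i\ge1$ and good top entries, of the probability that the entry is popped within $k$ trials. Then $x_0=0$.

The next trial fails to push a good candidate with probability at most $1/8$. If it does push one, then that candidate must be popped first and the original entry afterwards. Hence $x_k\le1/8+x_{k-1}^2$, and induction gives $x_k\le1/6$. So a good top entry is ever popped with probability at most $1/6$.

A trial with a good top entry is therefore the last trial at its level with probability at least $\frac78\cdot\frac56>\frac12$. This proves claim 1.

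An entry above level $0$ has a further trial only if its current trial pushes a candidate that is later popped. This has probability at most $\frac1{16}+\frac16<\frac14$, which proves claim 2. ∎

**Proof of Theorem 3.1.** Let $W_i$ be the expected total weight of all trials at level $i$. Trials with good top entries contribute at most $2\cdot3\alpha_i$. In particular, $W_0\le6\alpha_0$.

By claims 1 and 2 of Lemma 3.2, the expected sum of $g(p)$ over bad entries $p$ pushed at level $i+1$ is at most $W_i/16$. Each such entry has at most $4/3$ trials in expectation, each of weight at most $3g(p)$. Thus

$$W_{i+1}\le6\alpha_{i+1}+\tfrac14W_i,\qquad\text{and so}\qquad\sum_{i\le I}2^iW_i\le12\sum_{i\le I}2^i\alpha_i\quad\text{for every }I.$$

Reaching level $i$ takes at least $2^{i+1}-2$ rounds. The first $T$ rounds therefore involve only levels up to $I=\lfloor\log_2T\rfloor$. By Lemma 3.2,

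$$\mathbb E[\mathrm{Reg}(T)]\le\sum_{i\le I}2^{i+1}W_i\le24\sum_{i\le I}2^i\alpha_i.$$

For $2^{i-1}\le t<2^i$ we have $e_{i-1}\le2\,\mathrm{Est}(t)/t$, so $7\rho_{i-1}\le\varepsilon(t)$. Consequently,

$$\sum_{i\le I}2^i\alpha_i\le3\psi(7\rho_0)+\sum_{i=1}^I2^i\psi(7\rho_{i-1})\le5\sum_{t=1}^T\psi(\varepsilon(t)).\qquad∎$$

## 4 Decision-Estimation Coefficient: Structural Properties

### 4.1 Optimality of the Upper Bound

Foster et al. (2021) showed that some classes require the estimation term. The next result shows that it is needed for every shape of the function $\varepsilon\mapsto\mathsf{dec}_\varepsilon$, as is the sum over $t$.

**Theorem 4.1.** *Let $d:(0,\infty)\to[0,1]$ be nondecreasing. Let $t_0\le T$ be integers, and let $C\log^2(2T)\le L\le t_0$. Each of the following bounds holds for some class with finite $\Pi$, $\log|\mathcal M|\le L$, and $\mathsf{dec}_\varepsilon\le d(\varepsilon)$ for all $\varepsilon$:*

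$$\text{(a)}\quad\mathrm{Reg}^\star(T)\ge\frac{t_0}{2}\,d\Big(\tfrac18\sqrt{L/t_0}\Big),$$

$$\text{(b)}\quad\mathrm{Reg}^\star(T)\ge10^{-4}\min\Big\{\sqrt{t_0},\ \sum_{t=t_0}^Td\Big(\tfrac12\sqrt{L/t}\Big)\Big\}.$$

Part (a) matches any one dyadic block of the sum in Theorem 3.1. Part (b) matches the whole sum from $t_0$ onward, for any $d$ multiplied by a sufficiently small factor. Thus, apart from constants and the first $L$ rounds, no general bound that scales linearly with $d$ improves on Theorem 3.1(A).

For the table in Section 1.3, use (a) with $t_0=T$ when $a<2$, and with $t_0=\lceil L\rceil$ when $a>2$. When $a=2$, use (b) with $t_0=\lceil\sqrt T\rceil$.

### 4.2 Role of the Remaining Conditions

The next result shows that the additive term in Theorem 2.1 is necessary. It also shows that Theorem 3.1(A) has no high-probability analogue, and that it fails without compactness.

**Proposition 4.1.**

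1. *For every $s\in(0,1/2]$ and $T$, some three-model class has $\sigma\le s$, $\mathrm{Reg}^\star(T)\le1$ and $T\,\mathsf{dec}_{1/(10\sqrt T)}\ge s\sqrt T/30$.*
2. *Let $T=K^3$ with $K\ge2$. Some $K$-model class has $\sum_{t\le T}\mathsf{dec}_{40\sqrt{B/t}}=O(B)$ for all $B\ge1$. Yet every algorithm has $\mathbb P(\mathrm{Reg}(T)\ge T^{1/3}/4)\ge1/T$ under some model.*
3. *For every $T\ge64$, some countable class has an oracle with outputs in $\mathcal M$ and $\mathrm{Est}\equiv6$. It satisfies $\sum_{t\le T}\mathsf{dec}_{\varepsilon(t)}=O(1)$ and $\mathrm{Reg}^\star(T)\ge T^{1/3}/2$.*

### 4.3 Classes with a Gap

Say that $\mathcal M$ has *gap* $\Delta\in(0,1]$ if $g^M(\pi)\ge\Delta$ for all $M\in\mathcal M$ and $\pi\ne\pi_M$. The DEC of such a class decays quadratically once it falls below $\Delta/4$.

**Proposition 4.2.** *Suppose $\mathcal M$ has gap $\Delta$.*

1. *If $\varepsilon_0\le\Delta/2$ and $\mathsf{dec}_{\varepsilon_0}\le\Delta/4$, then $\mathsf{dec}_\varepsilon\le\Delta\varepsilon^2/(2\varepsilon_0^2)$ for all $\varepsilon\le\varepsilon_0$.*
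2. *For every $T$, we have $T\,\mathsf{dec}_{1/(10\sqrt T)}\le48\,\mathrm{Reg}^\star(T)+C/\Delta$.*

## 5 Improvement over Prior Work

**Recovering the earlier bounds.** Theorem 2.1 implies (2), since $\sigma\le1/2$.

The oracle of FGH satisfies Assumption 3.1 with $\mathrm{Est}(n)=\mathrm{Est}_{\mathsf H}(T,1/T)+2$ for $n\le T$. For larger $n$, any predictor has error at most $2n$. Their regularity condition gives $\mathsf{dec}_{\varepsilon(t)}\le C_{\rm reg}^2(T/t)\,\mathsf{dec}_{\varepsilon(T)}$. Theorem 3.1(B) therefore implies the in-expectation form of (1) for all classes, without the factor $\log(1/\delta)$ in the radius.

**Our improvement.** The proof in FGH also passes through a sum over scales, but each summand includes the radius itself as an additive error. Theorem 3.1(A) removes these errors. The gain is polynomial in $T$ whenever $\mathsf{dec}_\varepsilon=O(\varepsilon^a)$ with $a>1$ and $\mathrm{Est}$ is bounded.

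**Example 5.1.** Take two Bernoulli arms. The first has mean $1/2$, and the second has mean $1/4$ or $3/4$. Suppose $17\varepsilon^2\le1$.

- If the reference mean of arm 2 is at least $1/2$, play arm 2.
- Otherwise, play arm 2 with probability $17\varepsilon^2$.

Either choice excludes the model that disagrees with the reference about the best arm. Since the DEC never exceeds $1/4$, we get $\mathsf{dec}_\varepsilon\le5\varepsilon^2$ for all $\varepsilon$. Theorem 3.1 gives regret $O(\log T)$, whereas (1) is at least of order $\sqrt T$.

### 5.1 Additional Related Work

The offset DEC of Foster et al. (2021) and the average-constrained DEC of Kirschner et al. (2023) give regret bounds with no separate additive term, and the latter yields an anytime algorithm. These measures can be polynomially larger than the constrained DEC (FGH, Proposition 4.4).

Chen et al. (2024) and Chen and Rakhlin (2025) replace $\log|\mathcal M|$ by smaller quantities after convexifying all or part of the class. Those improvements concern the estimation term and are incomparable with ours. Dong and Ma (2023) and Wagenmaker and Foster (2023) obtain instance-dependent logarithmic regret through other complexity measures.

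In Lemma 3.1, passing to a prior by the minimax theorem follows Foster et al. (2021). The comparison of its mixture with an arbitrary estimate appears in Proposition 4.11 of FGH.

## 6 Additional Examples

Let $\mathcal M$ be finite and $L=\max\{1,\log|\mathcal M|\}$.

**Square-root and logarithmic regret.** Suppose $\mathsf{dec}_\varepsilon\le\varepsilon\sqrt B$ for all $\varepsilon$, with $B\ge1$. Theorem 3.1 gives regret $O(\sqrt{BLT})$.

If the class also has gap $\Delta$, apply Proposition 4.2 with $\varepsilon_0=\Delta/(4\sqrt B)$. It gives $\mathsf{dec}_\varepsilon\le\min\{\varepsilon\sqrt B,\ 8B\varepsilon^2/\Delta\}$, and so

$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\frac{BL}{\Delta}\log\Big(e+\frac{T\Delta^2}{BL}\Big)\Big).$$

**Bounded regret.** If $\mathsf{dec}_{\varepsilon_0}=0$ for some $\varepsilon_0>0$, the expected regret is $O(L/\varepsilon_0^2)$ uniformly in $T$.

**A characterization below $\sqrt T$.** Let $\mathfrak D(T)=\max_{t\le T}t\,\mathsf{dec}_{1/(10\sqrt t)}$. Put $b=1$ if $\sigma=0$, and $b=1/\Delta$ if $\mathcal M$ has gap $\Delta$. In either case,

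$$c\,\mathfrak D(T)-Cb\ \le\ \mathrm{Reg}^\star(T)\ \le\ CL\big(1+\mathfrak D(T)\log T\big).$$

The left side follows from Theorem 2.1 and Proposition 4.2. For the right side, let $s=\lfloor t/(160000L)\rfloor$. If $s\ge1$, then $\mathsf{dec}_{\varepsilon(t)}\le\mathfrak D(T)/s$. The remaining $O(L)$ terms are each at most $1$.

## Appendix A: Omitted Proofs from Section 4

### A.1 Proof of Theorem 4.1

Both parts use the standard device of hiding information in random parities.

**Part (a).** Let $k=\lfloor L\rfloor$, $\beta=k/(8t_0)$ and $\alpha=d(\sqrt\beta/2)$. Decisions and models are indexed by $\mathbb F_2^k$. Under model $z$, the reward is $\alpha\mathbb 1\{\pi=z\}$. With probability $\beta$ in each round, the learner also receives a message $(x,\langle x,z\rangle)$ with $x$ uniform.

The DEC is at most $\alpha$. Given a mixture with weights $\mu$, play a mode of $\mu$, which is optimal for the mixture. Any other $z$ has $\mu(z)\le1/2$. A message inconsistent with $z$ then has probability at least $\beta/4$ under the mixture, and probability zero under $z$. So $\mathsf{dec}_\varepsilon=0$ for $\varepsilon<\sqrt\beta/2$, and $\mathsf{dec}_\varepsilon\le d(\varepsilon)$ for all $\varepsilon$.

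Draw $z$ uniformly, and reveal the messages of the first $t_0$ rounds in advance. With probability at least $3/4$ there are at most $k/2$ of them. They leave $z$ uniform on at least $2^{k/2}\ge4t_0$ points. Rewards are zero until $z$ is played, so the learner then finds $z$ within $t_0$ rounds with probability at most $1/4$. Its expected regret is at least $\frac9{16}\alpha t_0$. Since $\sqrt\beta/2\ge\frac18\sqrt{L/t_0}$, part (a) follows.

**Part (b): construction.** For $0\le j\le J=\lfloor\log_2(T/t_0)\rfloor$, let $t_j=2^jt_0$, $\beta_j=L/t_j$ and $d_j=d(\sqrt{\beta_j}/2)$. Put $d_{J+1}=0$. The sum $\Sigma$ in (b) satisfies

$$\Sigma\le\sum_jt_jd_j\le2\sum_jt_j(d_j-d_{j+1}).$$

Let $S=\min\{\Sigma/2,\sqrt{t_0}/100\}$, which we may assume is positive. Choose $0\le a_j\le d_j-d_{j+1}$ with $\sum_jt_ja_j=S$. Keep only the indices with $t_ja_j\ge S/(2(J+1))$; they carry at least half of this sum. For each of them, set $K_j=\lceil2S/(t_ja_j)\rceil$. Then

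$$2\le K_j\le4(J+1),\qquad\frac16\le\sum_j\frac1{K_j}\le\frac12,\qquad\frac{S}{t_jK_j}\le a_j.$$

Let $\Pi=\prod_j[K_j]$ and $m=\lfloor L/4\rfloor$. A model is a pair $(v,z)\in\Pi\times\mathbb F_2^{m+7}$. The assumption on $L$ gives $\log|\mathcal M|\le L$. The reward is Bernoulli with mean $\frac12-\ell_v(\pi)$, where

$$\ell_v(\pi)=\sum_j\frac S{t_j}\mathbb 1\{\pi_j=v_j\}\le\frac{2S}{t_0}.$$

Since $K_j\ge2$, the suboptimality of $\pi$ is $\ell_v(\pi)$.

Independently, each coordinate $j$ sends a message $(x,b)$ with probability $\beta_j$, where $x$ is uniform. If $\pi_j=v_j$, then $b=\langle x,z\rangle$ and we call the message *keyed*. Otherwise $b$ is a fair bit.

**Bounding the DEC.** Fix a mixture and a radius $\varepsilon$. On coordinates with $\beta_j/4>\varepsilon^2$, play the least likely value of $v_j$. Play uniformly on the other coordinates.

On a coordinate of the first kind, this choice is optimal for the mixture. Consider a model $(v,z)$ with $v_j=\pi_j$. A message from coordinate $j$ that is inconsistent with $z$ is impossible under this model, but has probability at least $\beta_j/4$ under the mixture. The model is therefore excluded.

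The mixture and all remaining models thus have suboptimality at most $\sum_{j:\beta_j\le4\varepsilon^2}a_j\le d(\varepsilon)$.

**Bounding the regret.** Draw $(v,z)$ uniformly, and let $N$ be the number of keyed messages in $T$ rounds. Since $S/t_j=(S/L)\beta_j$, the expected regret is $(S/L)\,\mathbb EN$. Put $Z=\min\{N,m\}/m$. We compare three processes, with "keyed" defined by the same rule in each:

- $\mathbb P$ is the true process.
- $\mathbb P_1$ makes all message bits fair.
- $\mathbb P_0$ also makes all rewards fair.

Under $\mathbb P$, a keyed bit is fair given the past unless its vector $x$ lies in the span of the earlier keyed vectors. Coupling up to the $m$th keyed message gives $|\mathbb EZ-\mathbb E_1Z|\le2^{-7}$.

Next, stop at the end of the round in which the $m$th keyed message arrives, or at time $T$. At most $m+J\le L$ keyed messages have then arrived. The KL divergence from $\mathbb P_1$ to $\mathbb P_0$, for the stopped transcript together with $v$, is at most

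$$4\,\mathbb E_1\sum_t\ell_v(\pi^t)^2\le4\cdot\frac{2S}{t_0}\cdot\frac SL\cdot L\le8\cdot10^{-4},$$

where the sum runs up to the stopping time. Pinsker's inequality gives $|\mathbb E_1Z-\mathbb E_0Z|\le0.02$.

Under $\mathbb P_0$, the transcript is independent of $v$. Condition on the transcript. Let $n_j$ count the messages from coordinate $j$, and let $N_j$ count the keyed ones. The variables $X_j=\min\{N_j,m\}/m$ are conditionally independent. By subadditivity of $\min\{\cdot,m\}$, their conditional means are at least $x_j=\min\{n_j,m\}/(mK_j)$. Since $Z\ge1-\prod_j(1-X_j)$ and $\sum_jx_j\le1/2$,

$$\mathbb E_0[Z\mid\text{transcript}]\ge1-e^{-\sum_jx_j}\ge\tfrac34\sum_jx_j.$$

Each $n_j$ is binomial with mean at least $L$, so Chebyshev's inequality gives $\mathbb P_0(n_j\ge m)\ge2/3$. Hence $\mathbb E_0Z\ge\frac34\cdot\frac23\cdot\frac16=\frac1{12}$, and so $\mathbb EZ\ge1/20$. The expected regret is at least $Sm/(20L)\ge S/100$. ∎

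### A.2 Proof of Proposition 4.1

**Part 1.** Let $\varepsilon=1/(10\sqrt T)$ and $u=\varepsilon/3$. There are two decisions, and each reward is $2s$ times a Bernoulli variable. Decision 1 always has Bernoulli parameter $1/2$.

- Under $M_0$, decision 2 has parameter $1/2+u$, and observations are independent and uniform on $\{1,2\}$.
- Under $M_j$ for $j\in\{1,2\}$, decision 2 has parameter $1/2-u$, and the observation is always $j$.

For $\bar M=(M_1+M_2)/2$ and every $p$,

$$D_p^2(M_0,\bar M)\le2\big(1-\sqrt{1-4u^2}\big)\le\varepsilon^2,\qquad g^{M_0}(p)+g^{\bar M}(p)=2su.$$

Thus $\mathsf{dec}_\varepsilon\ge su$. Now play decision 1 until both observations have appeared, and decision 2 afterwards. The expected regret is at most $6su\le1$ under $M_0$, and zero under the other models.

**Part 2.** Let $\Pi=[K]$ and $\ell=1/(4K)$. Model $v\in[K]$ has Bernoulli rewards with mean $\frac12-\ell\mathbb 1\{\pi=v\}$. Uniform play shows that $\mathsf{dec}_\varepsilon\le\ell/K$. Playing the least likely $v$ under the mixture shows that $\mathsf{dec}_\varepsilon=0$ for $\varepsilon<\ell/2$. The sum is therefore $O(B/(K\ell))=O(B)$.

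Let $w_t(v)$ be the conditional probability of playing $v$ in round $t$, and let $E_v=\{\sum_tw_t(v)\ge K^2\}$. Some $E_v$ always occurs. So under the law $\mathbb P_0$ with fair rewards, some $v$ has $\mathbb P_0(E_v)\ge1/K$.

Stop just before the round in which this sum reaches $K^2$, or at time $T$. The stopped transcript determines $E_v$. Under $\mathbb P_v$, each round multiplies the squared likelihood ratio $(d\mathbb P_0/d\mathbb P_v)^2$ by a factor with conditional mean

$$1+\frac{w_t(v)\,\ell^2}{1/4-\ell^2}\le e^{5\ell^2w_t(v)}.$$

The second moment of the stopped likelihood ratio is therefore at most $e^{5/16}<2$. Cauchy–Schwarz gives $\mathbb P_v(E_v)\ge1/(2K^2)\ge1/T$. On $E_v$, the regret is at least $K^2\ell=K/4$.

**Part 3.** Let $\ell=T^{-1/3}$ and $\Pi=\{0,1,2,\dots\}$. Models are indexed by $v\ge1$ and have Bernoulli rewards.

- Decision $0$ has mean $\frac12-\ell^2$.
- Decisions $1\le\pi\le v$ have mean $\frac12-\ell$, and independently reveal $v$ with probability $\ell^2$.
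- Decisions $\pi>v$ have mean $\frac12$.

The oracle predicts model $1$ until $v$ is revealed, and model $v$ afterwards. It errs only on decisions that can reveal $v$, each time by at most $6\ell^2$. At most $\ell^{-2}$ such rounds occur in expectation, so we may take $\mathrm{Est}\equiv6$.

Playing $0$ gives $\mathsf{dec}_\varepsilon\le\ell^2$. Playing beyond the support of the mixture gives $\mathsf{dec}_\varepsilon=0$ for $\varepsilon<\ell$. The sum is therefore $O(1)$.

Fix an algorithm, and simulate it with $v=\infty$ until the first revelation or time $T$. Charge $\ell^2$ for decision $0$ and $\ell$ for every other decision. Let $\theta$ be the probability of a revelation. The expected charge is at least $\theta/\ell$, and also at least $(1-\theta)\ell^2T=(1-\theta)/\ell$. So it is at least $1/(2\ell)$.

The run under model $v$ agrees with this simulation whenever all simulated decisions are at most $v$. That event has probability tending to $1$ as $v\to\infty$. Hence the worst-case expected regret is at least $1/(2\ell)$. ∎

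### A.3 Proof of Proposition 4.2

**Part 1.** Let $\theta=\varepsilon^2/\varepsilon_0^2$. If $\theta\ge1/2$, the claim follows from monotonicity.

Otherwise, fix $\bar M$ and let $p_0$ achieve value at most $\Delta/3$ at radius $\varepsilon_0$. Let $p$ play $p_0$ with probability $\theta$, and $\pi_{\bar M}$ otherwise. Then $g^{\bar M}(p)\le\theta\Delta/3$.

Suppose $M\in\mathcal M$ has $D_p(M,\bar M)\le\varepsilon$. Then $D_{p_0}(M,\bar M)\le\varepsilon_0$, so $g^M(p_0)\le\Delta/3$ and $p_0(\pi_M)\ge2/3$.

If $\pi_M\ne\pi_{\bar M}$, the Hellinger distances between $M$ and $\bar M$ at these two decisions sum to at least $\Delta$. Both decisions have $p$-mass at least $2\theta/3$. This gives $D_p^2(M,\bar M)\ge\theta\Delta^2/3>\varepsilon^2$, a contradiction. So $\pi_M=\pi_{\bar M}$, and $g^M(p)\le\theta\Delta/3$.

**Part 2.** Let $R=\mathrm{Reg}^\star(T)$ and $t=\lceil96R/\Delta+6400/\Delta^2\rceil$. For $s=\min\{t,T\}$, Theorem 2.1 gives

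$$s\,\mathsf{dec}_{1/(10\sqrt s)}\le12R+10\sqrt t\le\Delta t/4.$$

If $t>T$, this already bounds $T\,\mathsf{dec}_{1/(10\sqrt T)}$. If $t\le T$, apply part 1 with $\varepsilon_0=1/(10\sqrt t)$. In both cases,

$$T\,\mathsf{dec}_{1/(10\sqrt T)}\le\Delta t/2\le48R+C/\Delta.\qquad∎$$
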